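# The Price of Non-Steerable Antennas for Joint Sensing and Routing in Uniform Wireless Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor node with a steerable transmit antenna can divide its traffic among its neighbors. A non-steerable antenna is pointed once, so with one such antenna per node the routes form a tree. We determine how much utility this restriction costs in the joint sensing and routing model of Zhang, Kurose, Liu, Towsley and Zink. We consider single-sink networks of arbitrary topology that are *uniform*: all nodes have the same power budget, all links have the same goodput and energy costs, and sensing a bit costs at least as much as receiving one. For weighted $\alpha$-fair utilities with $\alpha\ge1$, we prove that the worst-case loss, measured as a factor in rate, is exactly $\alpha^{\alpha/(\alpha-1)}$. This equals $e$ for proportional fairness and $27/8$ for the radar utility of Zhang et al. Earlier results on confluent flows give a factor logarithmic in the network size. For arbitrary nonnegative, nondecreasing concave utilities, a tree retains at least $1/e$ of the optimum, and the exact worst case is $1-1/e$ when sensing and receiving cost the same. The upper bounds all come from one polynomial-time rounding algorithm. The same algorithm improves the guarantee of Chen et al. for confluent demand maximization with uniform node capacities from $1/3$ to $1-e^{-1/2}>0.39$.

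## I. Introduction

A solar-powered sensor node must divide a small energy budget among sensing, receiving and transmitting. Zhang et al. [1] showed how to optimize this division across a network of weather radars connected by non-steerable directional antennas. Their optimal solutions may split the traffic of a node over many outgoing links, and every such link needs its own radios and antennas. They also note that a node may have only a limited number of steerable antennas, which must then be shared in time.

In this paper, we ask what happens with the cheapest hardware: *how much utility is lost if each node has a single transmit antenna that cannot be steered?* We compare this design with one in which the antenna can be steered. When energy, rather than link speed, is the bottleneck, this is also a comparison with the network of [1], which has an antenna on every link.

There are reasons to expect a large loss. Traffic streams that meet at a node can never separate again, and even with identical nodes this can overload some node by a factor logarithmic in the network size [2]. The radar utility of [1] is $-\omega_i s_i^{-1/2}$ at sensing rate $s_i$. It is unbounded below, so overload cannot be removed by switching some sensors off. Finally, a node that spends its budget on relaying has nothing left for its own radar.

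We show that the loss is nevertheless a constant in uniform networks, and we find the constant. For $\alpha$-fair utilities with $\alpha\ge1$, it is a factor $\alpha^{\alpha/(\alpha-1)}$ in rate. For the radars, this means that some tree has a weighted total standard error at most $(3/2)^{3/2}<1.84$ times the steerable optimum, whatever the topology, the weights and the size of the network. No smaller constant is valid.

Our algorithm grows the tree outward from the sink. It keeps the flow entering each partly built branch below the capacity of one node, and it reroutes flow between branches without bias. A branch may become heavy, but the traffic that it has *yet to collect* always has an exponential tail. We then reduce the rate of each sensor exponentially in the traffic that its branch collects after it. This leaves every relay enough energy for its own sensing.

Section II discusses earlier work, and Section III defines the problem. Section IV reduces the energy constraints to one number per node, and Section V gives an algorithm that controls these numbers. Section VI states the resulting bounds and shows when they are tight. Section VII treats non-uniform networks, changing weather and indivisible demands, and Section VIII concludes. The longer proofs are in the appendices.

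## II. Related Work

A flow in which every node uses one outgoing link is called *confluent* [3]. The closest earlier work is by Chen, Kleinberg, Lovász, Rajaraman, Sundaram and Vetta [2]. They start from a splittable flow to $k$ sinks with load at most 1 at each node. They construct a confluent flow with load at most $1+\ln k$, and show that the harmonic number $H_k$ can be necessary. They also show that one third of the demand can be routed confluently with load at most 1. Shepherd and Vetta [4] report this as the best known guarantee for uniform capacities, and prove strong hardness results for non-uniform ones. With two outgoing links per node, load 2 suffices [5].

For sensor networks, Marašević, Stein and Zussman [6] study max-min fair rates with separate sensing and relaying costs. They prove logarithmic hardness of approximation for choosing a routing tree, and show that trees can lose a factor $\Omega(n)$ when budgets are unequal. Zhang, Simon and Aydin [7] maximize utility on a given tree.

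Scaling all rates down by the load in [2] gives an $O(\log n)$ loss for $\alpha$-fair utilities. We know of no earlier constant bound for $\alpha\ge1$. Our analysis differs from that of [2] in two ways. First, it gives a guarantee to each individual sensor, which allows arbitrary weights and utilities that are unbounded below. Second, it accounts for sensing energy at no additional loss.

Several of our tools are borrowed. The join and cancel moves of Section V, and the component argument that finds a move, come from [2]. We replace the sink deactivation step of [2] by an unbiased shift along a path, in the manner of dependent rounding [8]. The tail estimate uses the classical argument for lifetimes that are "new better than used in expectation" [9]. Our lower bounds use a harmonic construction in the spirit of the $H_k$ example of [2], with populations chosen as in the extremal sequences for the inequalities of Hardy and Carleman [10].

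## III. System Model and Problem Formulation

Table I collects the main notation.

**TABLE I. NOTATIONS**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\odot$ | sink | $s_i$, $S_i$ | sensing rate and its upper limit |
| $\mathcal P$ | power budget | $r_i$, $t_i$ | rates received and sent by $i$ |
| $F$ | link goodput | $f_{ik}$ | flow on link $(i,k)$ |
| $a^S_i$ | energy per bit sensed | $R_i$ | lag of node $i$ |
| $a^I$, $a^O$ | energy per bit received, sent | $x_K$ | flow entering branch $K$ |

The network is a directed graph $G=(V,L)$ with a sink $\odot$ and sensor nodes $1,\dots,n$. Every sensor node has a path to the sink. No link leaves the sink, and the sink is not energy constrained. As in [1], links do not interfere, and a node can listen on all its incoming links at once.

**Definition:** A network is *uniform* if all sensor nodes have the same budget $\mathcal P>0$, all links have the same goodput $F>0$ and the same costs $a^I,a^O\ge0$ with $a^I+a^O>0$, and $a^S_i\ge a^I$ for all $i$.

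The sensing costs $a^S_i$ and the limits $S_i>0$ may vary between nodes. The last condition is natural for active sensors: a radar in [1] draws 34 W, while a receiver draws 1.39 W. We assume uniformity until Section VII.

Let $r_i=\sum_l f_{li}$ and $t_i=\sum_k f_{ik}$. A *steerable solution* is a nonnegative pair $(s,f)$ that satisfies, at each sensor node,

$$t_i=s_i+r_i, \tag{1}$$

$$(a^S_i+a^O)\,s_i+(a^I+a^O)\,r_i\le\mathcal P, \tag{2}$$

$$s_i\le S_i,\qquad s_i+r_i\le F. \tag{3}$$

The last inequality says that the antenna transmits on one link at a time. If $F\ge\mathcal P/(a^I+a^O)$, this inequality and the link capacity constraints all follow from (2). The steerable solutions are then exactly the feasible solutions of [1].

A *tree solution* is a steerable solution whose flow is carried by a spanning tree directed toward the sink. The non-steerable problem is as follows.

> **Given:** a uniform network and utility functions $U_i$.
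> **Maximize:** $\sum_i U_i(s_i)$.
> **Constraints:** (1)–(3), with $f$ carried by a tree.

The $\alpha$-fair utilities [11] are $\omega_i s_i^{1-\alpha}/(1-\alpha)$ for $\alpha>1$ and $\omega_i\ln s_i$ for $\alpha=1$. We take $\omega_i>0$ and $\sum_i\omega_i=1$. The radar utility corresponds to $\alpha=3/2$. Maximizing total utility is the same as maximizing the *effective rate*

$$M_\alpha(s)=\Big(\sum_i\omega_i s_i^{1-\alpha}\Big)^{1/(1-\alpha)},\qquad M_1(s)=\prod_i s_i^{\omega_i}.$$

This is the common rate that would give the same utility as $s$. It is zero if some $s_i$ is zero.

**Definition:** The *price of non-steerability* of a network is the maximum of $M_\alpha$ over steerable solutions divided by its maximum over tree solutions.

Let $c=\min\{F,\ \mathcal P/(a^I+a^O)\}$ be the largest rate that a node can relay. We choose units so that $c=1$. Since $a^S_i\ge a^I$, every steerable solution satisfies

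$$t_i\le1\quad\text{for all } i. \tag{4}$$

## IV. Simplification: From Energy Constraints to Lags

Fix a steerable solution $(s,f)$. An *ordered tree* is a spanning tree directed toward the sink, together with an ordering of the sensor nodes in which each node comes after its next hop. Its *branches* are the components that remain when the sink is deleted. For a node set $X$, we write $s(X)=\sum_{i\in X}s_i$.

**Definition:** The *lag* $R_i$ is the sum of $s_j$ over $i$ and all later nodes $j$ in the branch of $i$.

*Theorem 4.1:* For every ordered tree and every $\alpha\ge1$, the rates

$$s_i'=\frac{s_i}{\alpha}\,e^{-R_i/\alpha}, \tag{5}$$

routed along the tree, form a tree solution.

*Proof:* Fix $i$ and let $z=e^{-R_i/\alpha}$. As $j$ ranges over the later nodes in the branch of $i$, the intervals $[R_j-s_j,R_j]$ tile $[0,R_i-s_i]$. Also, $s_j'$ is at most the integral of $\alpha^{-1}e^{-y/\alpha}$ over the interval of $j$. Node $i$ relays data only for such later nodes, so its received rate satisfies

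$$r_i'\le\int_0^{R_i-s_i}\alpha^{-1}e^{-y/\alpha}\,dy\le1-z .$$

Since $s_i'\le zs_i$, we have, coordinatewise,

$$(s_i',r_i')\le z\,(s_i,0)+(1-z)\,(0,1). \tag{6}$$

The pair $(s_i,0)$ satisfies (2) and (3) because $(s_i,r_i)$ does. The pair $(0,1)$ satisfies them because $c=1$. These constraints are linear with nonnegative coefficients, so $(s_i',r_i')$ satisfies them too. ■

It remains to find an ordered tree with small lags. From now on, the construction uses only (1) and (4).

## V. A Randomized Algorithm for Pointing the Antennas

### A. The Algorithm

The algorithm maintains a set $W$ of *waiting* nodes, a family of partly built branches, and a flow $g$. Initially all sensor nodes are waiting, $g=f$, and there is one empty branch for each link into the sink.

A link is *live* if its tail is waiting and it carries positive flow. A live link *enters* branch $K$ if its head belongs to $K$, or if it is the sink link of $K$. Let $x_K$ be the total flow on live links entering $K$. We maintain two invariants:

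1) At each waiting node $i$, the live outflow equals $s_i$ plus the live inflow, and is at most 1.
2) $x_K\le1$ for every branch $K$.

Both hold initially, by (1) and (4).

Define a directed multigraph $D$ whose vertices are the waiting nodes and the branches. Each live link gives a *forward* arc from its tail to its head, or to the branch that it enters. A link entering a branch also gives a *backward* arc in the opposite direction. A *sawtooth cycle* is a simple directed cycle of $D$ whose arcs come from distinct links. There are three moves.

**Join.** Suppose that a waiting node $i$ has exactly one live outgoing link, and that this link enters $K$. Point the antenna of $i$ along this link, and move $i$ from $W$ to $K$.

**Cancel.** Given a sawtooth cycle, let $\delta$ be the least flow on its forward arcs. Subtract $\delta$ from the links used forward, and add $\delta$ to the links used backward.

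**Shift.** Suppose that $K_0,i_1,K_1,\dots,i_m,K_m$, with $m\ge1$, are distinct branches and waiting nodes with the following properties. Each $i_j$ has a live link $e_j$ entering $K_{j-1}$ and a live link $e_j'$ entering $K_j$. Each of $K_0$ and $K_m$ is entered by only one live link. Put $\delta^+=\min_j g(e_j')$ and $\delta^-=\min_j g(e_j)$, and draw

$$\delta=\begin{cases}\ \ \delta^+&\text{with probability }\delta^-/(\delta^++\delta^-),\\ -\delta^-&\text{otherwise.}\end{cases}$$

Add $\delta$ to every $e_j$, and subtract $\delta$ from every $e_j'$. Note that $E[\delta]=0$.

While a live link exists, the algorithm performs a move, selected by a fixed deterministic rule. Only the direction of a shift is random.

*Theorem 5.1:* If a live link exists, some move is available and can be found in $O(|L|)$ time. Every move preserves the invariants and reduces the number of live links. For every branch $K$, the quantity $x_K+s(K)$ is a martingale.

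*Proof:* See Appendix A. ■

The algorithm therefore stops after at most $|L|$ moves. Each node that joins points to the sink or to an earlier member of its branch, and each nonempty branch uses exactly one sink link. By invariant 1, the nodes still waiting at the end have $s_i=0$. We attach them last, along paths to the tree. The order of attachment makes the result an ordered tree.

### B. Exponential Tails

At termination $x_K=0$. Thus, at any moment, the expected demand that $K$ has yet to collect equals $x_K$, which is at most 1. Because this holds at *every* moment, it implies an exponential tail.

*Theorem 5.2:* Fix a history of the algorithm, a branch $K$ and a node set $X$. Let $A$ be the sum of $s_i$ over the nodes of $X$ that join $K$ after this history. Conditioned on the history,

$$E[A]\le1,\qquad E[(A-y)^+]\le e^{-y}E[A]\quad(y\ge0). \tag{7}$$

Consequently, for every node $i$ with $s_i>0$,

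$$E[R_i]\le1,\qquad E[e^{\lambda R_i}]\le\frac1{1-\lambda}\quad(0\le\lambda<1), \tag{8}$$

and for every node set $X$ and every $y\ge0$,

$$E\Big[\sum_K\min\{y,\ s(K\cap X)\}\Big]\ge(1-e^{-y})\,s(X), \tag{9}$$

where the sum is over the final branches.

*Proof:* See Appendix B. ■

The algorithm does not use $X$, $\alpha$ or the weights. One random tree satisfies all these inequalities.

## VI. Result

### A. Fair utilities

Let $\pi(\alpha)=\alpha^{\alpha/(\alpha-1)}$ for $\alpha>1$, and let $\pi(1)=e$.

*Theorem 6.1:* For $\alpha\ge1$ and any weights, the price of non-steerability of a uniform network is at most $\pi(\alpha)$. More strongly, let $(s,f)$ be any steerable solution with positive rates. The random tree solution (5) satisfies, at every node $i$,

$$E\big[(s_i/s_i')^{\alpha-1}\big]\le\alpha^\alpha\quad(\alpha>1),\qquad E\big[\ln(s_i/s_i')\big]\le1\quad(\alpha=1). \tag{10}$$

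*Proof:* For $\alpha>1$, put $\lambda=1-1/\alpha$. By (5) and (8),

$$E\big[(s_i/s_i')^{\alpha-1}\big]=\alpha^{\alpha-1}E[e^{\lambda R_i}]\le\alpha^{\alpha}.$$

For $\alpha=1$, we have $\ln(s_i/s_i')=R_i$, and (8) applies directly. This proves (10).

Now let $s$ be optimal. Its rates are positive, since sufficiently small positive rates are feasible. Multiply (10) by $\omega_is_i^{1-\alpha}$ and sum over $i$. Some outcome of the algorithm then has $M_\alpha(s')\ge M_\alpha(s)/\pi(\alpha)$, and this outcome is feasible by Theorem 4.1. ■

Randomness is not needed once $\alpha$ and the weights are known.

*Theorem 6.2:* Given $\alpha\ge1$, the weights, and a steerable solution $(s,f)$ of a uniform network with positive rates, a tree solution with $M_\alpha(s')\ge M_\alpha(s)/\pi(\alpha)$ can be computed deterministically in $O(|L|^2)$ operations on real numbers.

*Proof:* See Appendix C. ■

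The constant cannot be improved for any choice of hardware.

*Theorem 6.3:* Fix $\alpha\ge1$ and any parameters $\mathcal P,F,a^I,a^O,a^S,S$ of a uniform network of identical nodes. Over networks with these parameters, the supremum of the price of non-steerability is $\pi(\alpha)$. This remains true with equal weights and with all links between sensor nodes available in both directions.

*Proof:* The upper bound is Theorem 6.1. See Appendix D for the lower bound. ■

The worst-case price is therefore $e$ for proportional fairness, $27/8$ for the radar utility, and $4$ for $\alpha=2$. It grows like $\alpha$ as $\alpha\to\infty$, in agreement with the unbounded gap for the minimum rate [2].

### B. Arbitrary concave utilities

For nonnegative utilities we can compare utility values directly, and each node may have its own function.

*Theorem 6.4:* Let the network be uniform, and let each $U_i$ be nonnegative, nondecreasing and concave. Let $(s,f)$ be a steerable solution with total utility $U$.

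1) Some tree solution has utility at least $U/e$.
2) If $0\le\epsilon<1$ and $(a^S_i-a^I)s_i\le\epsilon\mathcal P$ for all $i$, some tree solution has utility at least $(1-e^{-(1-\epsilon)})U$. In particular, the fraction is $1-1/e$ when $a^S_i=a^I$ for all $i$.
3) For any fixed hardware parameters, no fraction above $1-1/e$ can be guaranteed, even when all nodes have the same utility function.

*Proof:* Concavity and $U_i(0)\ge0$ give $U_i(\gamma s_i)\ge\gamma U_i(s_i)$ for $0\le\gamma\le1$. Nodes with $s_i=0$ lose nothing, so we ignore them.

For part 1, use (5) with $\alpha=1$. By (8) and Jensen's inequality,

$$E[U_i(s_i')]\ge E[e^{-R_i}]\,U_i(s_i)\ge U_i(s_i)/e .$$

For part 2, let $y=1-\epsilon$ and $w_i=U_i(s_i)/s_i$. In each branch, visit the nodes in decreasing order of $w_i$. Give each node as much rate as possible, up to $s_i$, while keeping the total rate of the branch at most $y$. Then (3) holds, and the power used by $i$ is

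$$(a^I+a^O)(s_i'+r_i')+(a^S_i-a^I)s_i'\le y\mathcal P+\epsilon\mathcal P=\mathcal P .$$

The set $X_\theta=\{i:w_i>\theta\}$ receives total rate $\sum_K\min\{y,s(K\cap X_\theta)\}$. Applying (9) and integrating over $\theta\ge0$ gives

$$E\Big[\sum_iw_is_i'\Big]\ge(1-e^{-y})\sum_iw_is_i .$$

Since $U_i(s_i')\ge w_is_i'$, part 2 follows. Part 3 is proved in Appendix D. ■

## VII. Extensions and Variations

### A. Non-uniform networks

Now allow node-dependent budgets, link-dependent costs and goodputs, and arbitrary sensing costs, as in [1]. Let $c>0$ be at most every link goodput, and small enough that every node can afford to relay rate $c$ from any incoming link to any outgoing link. Let $\sigma_i>0$ be a rate that $i$ can sense and send over any one of its outgoing links while relaying nothing. For a feasible solution $(s,f)$ with positive rates, put

$$\Delta=\max_i\ \max\{t_i/c,\ s_i/\sigma_i\}.$$

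*Theorem 7.1:* For $\alpha\ge1$, there is a feasible solution carried by a tree with $M_\alpha(s')\ge M_\alpha(s)/(\Delta\,\pi(\alpha))$.

*Proof:* Choose units with $c=1$. The pair $(s/\Delta,f/\Delta)$ satisfies (1) and (4), so Section V applies to it. Whichever links the tree uses, node $i$ can support both $(s_i/\Delta,0)$ and $(0,1)$. Hence (6) again proves feasibility, and the proof of Theorem 6.1 gives the bound. ■

For example, suppose that uniformity fails only because some sensors are passive, with $a^S_i<a^I$. If $a^O\ge a^I$, then $t_i\le\min\{F,\mathcal P/a^O\}\le2c$, so we can take $\Delta\le2$.

Linear dependence on $\Delta$ is unavoidable, as in the example of [6]. With fast links, place many sensors behind one hub whose budget is $\Delta$ times the usual one, and connect the hub to the sink through $\Delta$ ordinary nodes. A tree lets the hub use only one of them.

### B. Changing weather

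Antennas cannot be repointed when the sunlight changes. Consider a uniform network over a range of budgets in which $F\ge\mathcal P/(a^I+a^O)$ and $S_i\ge\mathcal P/(a^S_i+a^O)$. Throughout this range (3) is redundant, so the steerable solutions and the solutions on any fixed tree both scale linearly with $\mathcal P$. Since $M_\alpha$ is homogeneous, one tree achieves the bound of Theorem 6.1 over the whole range.

### C. Indivisible demands

In the demand maximization problem of [2], each demand must be served in full or not at all. The sinks of [2] correspond to the nodes linked to $\odot$.

*Theorem 7.2:* Suppose that demands $s_i$ admit a splittable flow with load at most 1 at every sensor node. Then some set of demands of total size at least $(1-e^{-1/2})\sum_is_i$ admits a confluent flow with load at most 1. The algorithm of Section V attains this bound in expectation.

*Proof:* If a branch has total demand at most 1, serve all of it. Otherwise, serve one demand of size at least $1/2$ if there is one. If there is none, add demands until their total first reaches $1/2$; this total is below 1. Each branch $K$ thus serves at least $\min\{1/2,s(K)\}$ and at most 1. Apply (9) with $y=1/2$ and $X$ the set of all sensor nodes. ■

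## VIII. Conclusion

We determined the cost of giving each node of a uniform sensor network one non-steerable transmit antenna. For $\alpha$-fair utilities with $\alpha\ge1$, the worst-case loss in effective rate is exactly $\alpha^{\alpha/(\alpha-1)}$, regardless of how expensive sensing is. The tree is obtained by rounding a splittable optimum so that every node's lag has an exponential tail.

We leave the following questions open.

- For general nonnegative concave utilities with expensive sensing, we have only located the worst-case fraction between $1/e$ and $1-1/e$.
- Our rounding is centralized and is meant to run once, at installation. A fast distributed version would help in repairing a tree after a failure.
- Theorem 6.3 compares trees with steerable solutions. It does not exclude a better efficient approximation to the best tree.

## References

[1] C. Zhang, J. Kurose, Y. Liu, D. Towsley, and M. Zink, "A distributed algorithm for joint sensing and routing in wireless networks with non-steerable directional antennas," UMass CMPSCI Technical Report 06-12, 2006.

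[2] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta, "(Almost) tight bounds and existence theorems for single-commodity confluent flows," *Journal of the ACM*, vol. 54, no. 4, 2007.

[3] J. Chen, R. Rajaraman, and R. Sundaram, "Meet and merge: Approximation algorithms for confluent flows," *Journal of Computer and System Sciences*, vol. 72, no. 3, 2006.

[4] F. B. Shepherd and A. Vetta, "The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems," arXiv:1504.00627.

[5] P. Donovan, F. B. Shepherd, A. Vetta, and G. Wilfong, "Degree-constrained network flows," in *Proceedings of ACM STOC*, 2007.

[6] J. Marašević, C. Stein, and G. Zussman, "Max-min fair rate allocation and routing in energy harvesting networks: Algorithmic analysis," arXiv:1406.3671.

[7] B. Zhang, R. Simon, and H. Aydin, "Maximal utility rate allocation for energy harvesting wireless sensor networks," in *Proceedings of ACM MSWiM*, 2011.

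[8] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, "Dependent rounding and its applications to approximation algorithms," *Journal of the ACM*, vol. 53, no. 3, 2006.

[9] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[10] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[11] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Transactions on Networking*, vol. 8, no. 5, 2000.

## IX. Appendix A

We prove Theorem 5.1.

*Existence of a move.* Every vertex of $D$ that has an incoming arc also has an outgoing arc. For a branch, this is a backward arc. A waiting node entered by a backward arc is the tail of a live link, and one entered by a forward arc has positive outflow by invariant 1.

Starting from the tail of a live link, we can therefore reach a strongly connected component $Q$ that has at least two vertices and that no arc leaves.

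Suppose that a live link $(i,k)$ connects two waiting nodes of $Q$. A shortest path from $k$ to $i$ in $D$ closes a simple cycle. A simple cycle repeats a link only if it consists of the forward and backward arcs of that link, and $(i,k)$ has no backward arc. So this is a sawtooth cycle.

Otherwise, the live links within $Q$ form a connected bipartite multigraph between waiting nodes and branches, and each can be traversed in both directions. Because no arc leaves $Q$, this multigraph contains all live links leaving its waiting nodes and all live links entering its branches. If it has a cycle, possibly a pair of parallel links, we can cancel. If not, it is a tree with at least two leaves. A leaf that is a waiting node can join. If two leaves are branches, the path between them permits a shift.

All of these searches take linear time.

*Effect of a join.* When $i$ joins $K$, its outgoing link ceases to be live, and its live incoming links now enter $K$. By invariant 1, $x_K$ falls by exactly $s_i$, while $s(K)$ rises by $s_i$. No other branch or waiting node is affected.

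*Effect of a cancel.* A branch on the cycle is entered by a forward arc and left by a backward arc, so its inflow is unchanged. A waiting node on the cycle is left by a forward arc. If it is also entered by a forward arc, its inflow and outflow both fall by $\delta$. If it is entered by a backward arc, it moves flow $\delta$ between two of its own outgoing links. Both invariants are preserved, and at least one flow becomes zero.

*Effect of a shift.* No waiting node changes its total inflow or outflow. The only branch inflows that change are $x_{K_0}$ and $x_{K_m}$, by $\delta$ and $-\delta$. Each of these is the flow on a single link, and hence is at most 1 by invariant 1. At least one flow becomes zero, and none becomes negative.

No move creates a live link. Joins and cancels leave every $x_K+s(K)$ unchanged, and shifts change it by a quantity of mean zero. ■

## X. Appendix B

We prove Theorem 5.2.

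The martingale $x_K+s(K)$ runs for at most $|L|$ steps and ends with $x_K=0$. Hence, after any history,

$$E[\text{demand that later joins }K\mid\text{history}]=x_K\le1. \tag{B1}$$

This gives $E[A]\le1$.

Fix $y\ge0$. If $A>y$, there is a first join that takes the amount collected from $X$ above $y$. Consider the history just before that join. It determines the join, because moves are selected deterministically. These histories therefore partition the event $\{A>y\}$.

Given one of them, the amount already collected is at most $y$. So $A-y$ is at most the demand still to join $K$, whose conditional expectation is at most 1 by (B1). Averaging, we obtain

$$h(y):=E[(A-y)^+]\le\Pr(A>y).$$

The function $h$ is Lipschitz, with $h'(y)=-\Pr(A>y)$ almost everywhere. Thus $h'\le-h$, and $h(y)\le e^{-y}h(0)$. This proves (7).

A node $i$ with $s_i>0$ must join some branch. Condition on the history just before it does so, and take $X$ to be the set of all sensor nodes. Then $A=R_i$. After averaging over these histories, (7) gives $E[R_i]\le1$ and $E[(R_i-y)^+]\le e^{-y}$. Therefore

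$$E[e^{\lambda R_i}]=1+\lambda E[R_i]+\lambda^2\int_0^\infty e^{\lambda y}E[(R_i-y)^+]\,dy\le1+\lambda+\frac{\lambda^2}{1-\lambda}=\frac1{1-\lambda},$$

which is (8).

Finally, apply (7) at the start of the algorithm. Since $\min\{y,A\}=A-(A-y)^+$,

$$E[\min\{y,s(K\cap X)\}]\ge(1-e^{-y})\,E[s(K\cap X)].$$

Summing over $K$ gives (9). ■

## XI. Appendix C

We prove Theorem 6.2. During the algorithm, let $R_i$ denote the lag of $i$ counted over the nodes that have joined so far.

For $\alpha>1$, let $\lambda=1-1/\alpha$ and $b_i=\omega_is_i^{1-\alpha}$, and define

$$\Psi=\sum_K u_KZ_K+\alpha\sum_{i\in W}b_i,\qquad u_K=1+(\alpha-1)x_K,\qquad Z_K=\sum_{i\in K}b_ie^{\lambda R_i}.$$

Invariant 2 gives $u_K\le\alpha$. When $j$ joins $K$, the sum $Z_K$ becomes $(Z_K+b_j)e^{\lambda s_j}$, and $u_K$ becomes

$$u_K-\alpha\lambda s_j\le u_K(1-\lambda s_j)\le u_Ke^{-\lambda s_j}.$$

The new product is at most $u_KZ_K+\alpha b_j$, so a join does not increase $\Psi$. A cancel leaves $\Psi$ unchanged. In a shift, $\Psi$ is an affine function of $\delta$, so at least one of the choices $\delta^+$ and $-\delta^-$ does not increase it. We make that choice.

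Initially $\Psi=\alpha\sum_ib_i$, and finally $\Psi=\sum_ib_ie^{\lambda R_i}$. By (5),

$$\sum_i\omega_i(s_i')^{1-\alpha}=\alpha^{\alpha-1}\sum_ib_ie^{\lambda R_i}\le\alpha^\alpha\sum_i\omega_is_i^{1-\alpha}.$$

For $\alpha=1$, use

$$\Psi=\sum_K\sum_{i\in K}\omega_i(R_i+x_K)+\sum_{i\in W}\omega_i .$$

A join leaves $R_i+x_K$ unchanged for the earlier members of $K$, and gives the new member a value of at most 1. Cancels and shifts are handled as before. We end with $\sum_i\omega_iR_i\le1$, so $M_1(s')\ge M_1(s)/e$.

There are at most $|L|$ moves, each requiring $O(|L|)$ operations. ■

## XII. Appendix D

We prove the lower bounds in Theorems 6.3 and 6.4 using one family of networks.

There are $m$ layers of *relays*, and layer $j$ contains $j$ relays. Consecutive layers are completely connected in both directions. Only the relays of layer $m$ have links to the sink. Each relay of layer $j$ is also connected, in both directions, to $N_j=\lceil N\nu_j\rceil$ private *leaves*. The constants $\nu_j>0$ are chosen below. All nodes have the same hardware and the same weight. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with the other parameters fixed.

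*A steerable solution.* Let each leaf of layer $j$ sense at rate $1/(jN_j)$. Let the relays sense nothing and divide their traffic equally among the next layer, with the last layer sending to the sink. The leaves of each layer generate total rate 1, so every relay carries exactly 1. For large $N$ the leaf rates are small enough to be feasible. Call this solution $s^0$.

There is also a feasible solution in which only the relays sense, at a small positive rate independent of $N$. Mix it with $s^0$, using weights $\eta\in(0,1)$ and $1-\eta$. The resulting solution $s^\eta$ has leaf rates $(1-\eta)/(jN_j)$, and its relay rates are positive and independent of $N$.

*Tree solutions.* A spanning tree has at most $m$ branches. Let $B_1\ge\dots\ge B_m$ be their numbers of leaves, padded with zeros. Put $n_i=\sum_{j=i}^mN_j$.

*Lemma 12.1:* For every spanning tree and every convex function $\varphi$,

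$$\sum_{i=1}^m\varphi(B_i)\ge\sum_{i=1}^m\varphi(n_i).$$

*Proof:* A branch that contains a relay of layer $j$ contains a relay of every later layer, because a path to the sink cannot skip a layer.

We claim that, for each $k$, some set of at most $k$ branches covers at least $\min\{j,k\}$ relays of every layer $j$. This is trivial for $k=0$. Given such a set for $k$, find the first layer with an uncovered relay and add the branch of that relay; if there is none, add nothing. Earlier layers are fully covered, and this layer and all later ones gain a relay. The claim follows for $k+1$.

A leaf lies in the branch of its relay. Hence

$$\sum_{i\le k}B_i\ge\sum_j\min\{j,k\}N_j=\sum_{i\le k}n_i ,$$

with equality for $k=m$. Thus $B$ majorizes the decreasing sequence $(n_i)$, and the lemma is the majorization inequality for convex functions [10]. ■

In a tree solution, all the data of a branch passes through one node. By (4), the rates in each branch therefore sum to at most 1.

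*Case 1: $\alpha>1$.* Take $\nu_j=j^{-1-1/\alpha}$. By convexity, a branch with $B$ leaves contributes at least $B^\alpha$ to $\sum_is_i^{1-\alpha}$. By Lemma 12.1, every tree solution has $\sum_is_i^{1-\alpha}\ge\sum_in_i^\alpha$.

Comparison with an integral gives $n_i\ge N\alpha\,(i^{-1/\alpha}-(m+1)^{-1/\alpha})$. By Bernoulli's inequality,

$$\sum_{i=1}^mn_i^\alpha\ge N^\alpha\alpha^\alpha\sum_{i=1}^m\frac1i\Big(1-\alpha\Big(\frac i{m+1}\Big)^{1/\alpha}\Big)\ge N^\alpha\alpha^\alpha\,(H_m-\alpha^2),$$

where $H_m=\sum_{i\le m}1/i$, and we used $\sum_{i\le m}i^{1/\alpha-1}\le\alpha m^{1/\alpha}$. On the other hand,

$$\sum_i(s_i^\eta)^{1-\alpha}=(1-\eta)^{1-\alpha}\sum_j(jN_j)^\alpha+O(1)=(1-\eta)^{1-\alpha}N^\alpha H_m\,(1+o(1)).$$

Let $N\to\infty$, then $\eta\to0$, then $m\to\infty$. The ratio of these two bounds tends to $\alpha^\alpha$. Taking the power $1/(\alpha-1)$ shows that the supremum of the price is at least $\pi(\alpha)$.

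*Case 2: $\alpha=1$.* Take $\nu_j=j^{-2}$ and put $q_i=\sum_{j=i}^mj^{-2}$. Then $\sum_iq_i=H_m$, and there are $n=NH_m+O(1)$ sensor nodes.

A branch with $B$ leaves contributes at least $B\ln B$ to $\sum_i\ln(1/s_i)$, since its relays have rates at most 1 and contribute nonnegative terms. By Lemma 12.1, this sum is at least $\sum_in_i\ln n_i$ for every tree solution. For $s^\eta$, it equals

$$\sum_jjN_j\ln(jN_j)-n\ln(1-\eta)+O(1).$$

Since $\sum_in_i=\sum_jjN_j$, the terms in $\ln N$ cancel when we subtract. The logarithm of the price is therefore at least

$$\frac1{H_m}\Big(\sum_iq_i\ln q_i+\sum_j\frac{\ln j}{j}\Big)+\ln(1-\eta)-o(1). \tag{D1}$$

The inequality $\ln y\ge1-1/y$ gives $\sum_iq_i\ln(iq_i)\ge\sum_i(q_i-1/i)=0$. Using $\ln j!\le(j+1)\ln j-j+1$, we obtain

$$\sum_iq_i\ln q_i\ge-\sum_iq_i\ln i=-\sum_j\frac{\ln j!}{j^2}\ge H_m-\sum_j\frac{\ln j}{j}-\sum_j\frac{1+\ln j}{j^2}.$$

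The last sum is less than 3. Thus (D1) is at least $1-3/H_m+\ln(1-\eta)-o(1)$. Taking limits as before shows that the supremum of the price is at least $e$. This completes the proof of Theorem 6.3.

*Case 3: part 3 of Theorem 6.4.* Take $\nu_j=1/j$, and give every node the utility $\min\{Ns_i,1\}$. The solution $s^0$ has utility $Nm\,(1+o(1))$.

In a tree solution, the leaves of a branch with $B$ leaves earn at most $\min\{B,N\}$, and all relays together earn $O(1)$. Apply Lemma 12.1 with $\varphi(B)=-\min\{B,N\}$. The total utility is at most

$$\sum_i\min\{n_i,N\}+O(1)=N\sum_{i=1}^m\min\Big\{1,\ \sum_{j=i}^m\frac1j\Big\}+O(1).$$

Divide by $Nm$, and let $N\to\infty$ and then $m\to\infty$. The bound tends to

$$\int_0^1\min\{1,\ln(1/u)\}\,du=1-\frac1e .$$

This completes the proof of Theorem 6.4. ■
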